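# Robust Small Area Estimation That Dominates the Direct Estimator: A Threshold at Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Student-$t$ random effects are a standard way to protect small area estimates from outlying areas. The normal hierarchical Bayes estimator that they replace has smaller total risk than the direct estimator, whatever the area means are. We ask whether this guarantee survives, and show that the threshold is three degrees of freedom. With sufficiently many areas and equal or nearly equal sampling variances, the $t_\nu$ estimator dominates the direct estimator if $\nu>3$ and does not if $1\le\nu<3$. For $\nu\ge5$, dominance holds for any bounded range of sampling variances. The gain has the best possible order even when any fraction less than $1/(\nu+1)$ of the areas are placed arbitrarily. Covariates are allowed under an explicit condition on the design, which cannot be dropped for any finite $\nu$.

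## 1 Introduction

Model-based small area estimates are published because they are expected to be more accurate than direct survey estimates. It is therefore important to know whether they remain more accurate when the model linking the areas is wrong.

The model of Fay and Herriot (1979) is
$$
y_i\mid\theta_i\sim N(\theta_i,D_i),\qquad \theta_i=x_i^\top\beta+\sqrt A\,u_i,\qquad i=1,\dots,m, \tag{1}
$$
with known variances $D_i$, covariates $x_i\in\mathbb R^p$ and independent $u_i\sim N(0,1)$. For this model the answer follows from Stein (1981). Under a flat prior on $(\beta,A)$, the posterior mean has smaller weighted total risk than $y$ at every fixed $\theta\in\mathbb R^m$. The improvement can be negligible, however. As Kurisu, Ishihara and Sugasawa (2021, Proposition 1) show for the empirical Bayes version, one distant area switches off the shrinkage in all the others.

Remedies include Huber-type modifications (Ghosh, Maiti and Roy, 2008; Sinha and Rao, 2009), divergence-based methods (Sugasawa, 2020; Kurisu et al., 2021) and heavy-tailed laws for $u_i$. A common heavy-tailed choice is the Cauchy or Student-$t$ law (Angers and Berger, 1991; Datta and Lahiri, 1995; Bell and Huang, 2006; Ghosh, Myung and Moura, 2018). Kurisu et al. argue that a robust method should be analysed with the outliers present, and they point to the lack of such theory for heavy-tailed Bayes methods. Their own theory requires the contamination to be rare or well separated from the other areas.

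In this paper we analyse the $t_\nu$ hierarchical Bayes estimator with no assumption on $\theta$. There are three main findings. First, for large $m$ it dominates the direct estimator when $\nu>3$, under conditions on the known $x_i$ and $D_i$ only. Second, the gain is governed by a quantile of the absolute residuals rather than by their mean square, so it survives a positive fraction of arbitrary outliers. Third, robustness can destroy dominance. This happens for every regular design when $1\le\nu<3$, which includes the Cauchy model. For every finite $\nu>3$ it happens for some design with bounded covariates.

We finally review related work in decision theory. Dominance theorems for Bayes estimators mostly concern spherical priors, including the multivariate $t$ (Fourdrinier, Strawderman and Wells, 1998; Maruyama and Matsuda, 2023). These priors shrink all coordinates by one factor and cannot isolate an outlying area. Estimators designed to combine dominance with protection against a poor shrinkage target include truncated estimators (Stein, 1981; Dey and Berger, 1983) and multiple shrinkage estimators (George, 1986; Bhagwat, Strawderman and George, 2026). For global-local priors in small area estimation (Tang et al., 2018), Bhadra and Polson (2026) study asymptotic minimaxity over sparse vectors, which is a different property. We know of no earlier dominance theorem for independent $t$ random effects. Our proof starts from Stein's risk identity. One step is a quantitative regression version of the unimodality of the $t$ location-scale likelihood (Copas, 1975; Kent and Tyler, 1991).

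## 2 Robust hierarchical Bayes small area estimation

### 2.1 The estimator and its risk

Let $u_i\sim t_\nu$ in (1), with $\nu$ fixed, and use the prior $d\beta\,dA$. Put $\sigma^2=\nu A$. The prior is then proportional to $\sigma\,d\sigma\,d\beta$, and the random effect has density
$$
g_\sigma(r)=c_\nu\,\sigma^\nu(\sigma^2+r^2)^{-(\nu+1)/2}.
$$
Let $f=f_{\sigma,D}$ be the convolution of $g_\sigma$ with $N(0,D)$. The likelihood is $\mathcal L(\beta,\sigma)=\prod_i f_{\sigma,D_i}(y_i-x_i^\top\beta)$.

We assume that the design has rank $p$ and that $m\ge p+3$. Integrating $p$ factors over $\beta$ and using $f\le C/(1+\sigma)$ for the others gives
$$
\int\mathcal L\,d\beta=O\big((1+\sigma)^{p-m}\big), \tag{2}
$$
so the posterior is proper. Write $\hat\theta$ for the posterior mean of $\theta$.

The linking model is used only to define $\hat\theta$. We evaluate an estimator $\delta$ at fixed $\theta$ by
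$$
R(\theta,\delta)=\sum_{i=1}^m D_i^{-2}\,E_\theta(\delta_i-\theta_i)^2 .
$$
For equal variances this is a multiple of the total mean squared error. For unequal variances it is the weighting under which Stein's argument gives dominance in the normal model. Without weights, even normal exchangeable shrinkage can fail to dominate (see Tan, 2015). The direct estimator is minimax, so any estimator that dominates it is minimax too.

### 2.2 A risk decomposition and a score inequality

With primes denoting derivatives in $r$, define
$$
\psi=-f'/f,\qquad S=\psi^2-2\psi',\qquad T=\sigma\,\partial_\sigma\log f .
$$
A subscript $i$ means evaluation at $r_i=y_i-x_i^\top\beta$ and $D_i$. A bar denotes the average over areas, and $\langle\cdot\rangle$ denotes posterior expectation over $(\beta,\sigma)$. Tweedie's formula gives $\hat\theta_i=y_i-D_i\langle\psi_i\rangle$.

**Proposition 1.** *Let $\nu>3$ and $V=m^{-1}\sum_i(\langle\psi_i^2\rangle-\langle\psi_i\rangle^2)$. Then*
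$$
R(\theta,\hat\theta)-R(\theta,y)=m\,E_\theta\big[\langle\bar S\rangle+V\big].
$$

Here $\bar S$ is Stein's estimate of the risk difference per area for known $(\beta,\sigma)$, and $V$ is the cost of posterior uncertainty about these parameters. The posterior concentrates where the average scale score $\bar T$ is near zero. The main question is thus whether $\bar T=0$ forces $\bar S<0$.

Let a superscript $0$ denote the case $D=0$, and put $b=r^2/(\sigma^2+r^2)$. Then
$$
\psi^0=\frac{(\nu+1)r}{\sigma^2+r^2},\qquad T^0=(\nu+1)b-1,\qquad \sigma^2S^0=(\nu+1)(1-b)\{(\nu+5)b-2\}.
$$
Eliminating $b$ gives
$$
(\nu+1)\,\sigma^2S^0=\nu(3-\nu)+(\nu^2+6\nu-3)\,T^0-(\nu+5)(T^0)^2 . \tag{3}
$$
The constant term changes sign at $\nu=3$. The resulting bound on $S^0$ does not pass directly to $D>0$, because $S$ is a conditional mean of $S^0$ plus a conditional variance. The next result shows that a bound of the same kind nevertheless holds at every noise level. Put $\omega=(1+\sigma^2)^{-1}$.

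**Proposition 2.** *For each $\nu>3$ there is $\varrho_\nu\in(1,\infty]$, with $\varrho_\nu=\infty$ for $\nu\ge5$, having the following property. If $0<D_L\le D_U<\infty$ and $D_U/D_L<\varrho_\nu$, then there are $c>0$ and a smooth positive function $\Lambda$, constant near $0$ and near $\infty$, such that*
$$
S\le\Lambda(\sigma)\,\sigma^{-2}\,T-c\,\omega\qquad\text{for all } r\in\mathbb R,\ \sigma>0,\ D\in[D_L,D_U].
$$

## 3 Risk properties

We use the following conditions, whose constants do not depend on $m$.

**Condition 1.** $0<D_L\le D_i\le D_U<\infty$ and $D_U/D_L<\varrho_\nu$.

**Condition 2.** The dimension $p\ge0$ is fixed. After a linear reparametrization, $m^{-1}\sum_ix_ix_i^\top=I_p$ and $\|x_i\|\le K$, where $K\ge1$.

**Condition 3.** There is $\delta_0>0$ such that every set $I$ of at most $m/(\nu+1)$ areas satisfies
$$
\sum_{i\in I}x_ix_i^\top\preceq(1/2-\delta_0)\sum_{i=1}^mx_ix_i^\top .
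$$

The ratio restriction in Condition 1 always holds for equal variances, and it is void for $\nu\ge5$. Condition 2 is the usual requirement that the leverages are $O(1/m)$. Condition 3 says that no group small enough to be treated as outlying carries half of the information about any direction of $\beta$. It holds whenever $\nu+1>2K^2$. In particular, it holds for all $\nu>3$ in the common mean model, and in the model with an intercept and a balanced binary covariate.

### 3.1 Dominance under arbitrary outlying areas

**Theorem 1.** *Let $\nu>3$ and assume Conditions 1–3. There is $m_0$, depending only on $\nu$ and the constants in the conditions, such that for all $m\ge m_0$,*
$$
R(\theta,\hat\theta)<R(\theta,y)\qquad\text{for every }\theta\in\mathbb R^m .
$$

The inequality has no remainder term, and $m_0$ does not depend on $\theta$. The next theorem bounds the gain from below.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $\epsilon>0$ there are $c_\epsilon>0$ and $m_\epsilon$ such that the following holds for all $m\ge m_\epsilon$ and $s\ge0$. If, for some $\beta$, we have $|\theta_i-x_i^\top\beta|\le s$ in all but at most $\{1/(\nu+1)-\epsilon\}m$ areas, then*
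$$
R(\theta,\hat\theta)\le R(\theta,y)-\frac{c_\epsilon\,m}{1+s^2}.
$$

This order is optimal even without outliers. By the van Trees inequality, no estimator gains more than a constant times $m/(1+s^2)$ uniformly over $\max_i|\theta_i|\le s$.

Theorems 1 and 2 apply to the contamination model of Kurisu et al. (2021). Suppose that each $\theta_i$ is independently drawn from $N(x_i^\top\beta,A)$ and then, with a fixed probability less than $1/(\nu+1)$, replaced by an arbitrary value. With probability tending to one, the hypothesis of Theorem 2 holds with $s$ a multiple of $\sqrt A$. Theorem 1 covers the remaining event. The expected gain is therefore at least a constant times $m/(1+A)$, with no separation or moment condition on the contamination.

### 3.2 Failure of dominance

**Theorem 3.** *Let $1\le\nu<3$ and assume Condition 2. For all sufficiently large $m$ and any positive $D_1,\dots,D_m$, there is $\theta$ with $R(\theta,\hat\theta)>R(\theta,y)$.*

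Hence the number three in Theorem 1 cannot be lowered. The unfavourable $\theta$ contains no outliers. Its residuals form two clusters, so that the last term of (3) is small.

**Theorem 4.** *For every $\nu>3$ there is a sequence of designs with $p=1$ and $m\to\infty$, satisfying Condition 2, with the following property. For all large $m$ in the sequence and any positive $D_1,\dots,D_m$, there is $\theta$ with $R(\theta,\hat\theta)>R(\theta,y)$.*

Thus Condition 3 cannot be omitted, however large $\nu$ is. The normal model needs no such condition. The failure is caused by a posterior for $\beta$ with two separated modes.

## 4 Discussion

The results give a frequentist basis for choosing $\nu$. A smaller value tolerates more outlying areas, but below three the estimator can be worse than using no model. For designs satisfying Condition 3 and large $m$, the choice $\nu=5$ gives dominance with unequal variances and retains its gain under any fraction of outliers below one sixth.

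Several questions remain open. We have not computed $m_0$, and our bounds are not designed to make it small. We do not settle $\nu=3$, or $3<\nu<5$ with widely different sampling variances. We also do not claim that Condition 3 is the weakest possible. A data-dependent choice of $\nu$, analogous to the tuning rule of Kurisu et al. (2021), would require control of a further contribution to $V$.

---

# Supplementary Material

Positive constants $c,C$ may change from line to line. They depend only on $\nu$ and the constants in the conditions, unless a subscript shows otherwise. We write $b_*=1/(\nu+1)$ and $L_\sigma=1+\max\{0,\log(1/\sigma)\}$. We assume $\nu>3$ except in Section S2.3.

## S1 Proofs for Section 2

### S1.1 Auxiliary results

**Lemma S1.** *Uniformly in $r$, $\sigma$ and $D\in[D_L,D_U]$:*

*(i) $|\partial_r^j(\sigma\partial_\sigma)^k\log f|\le CL_\sigma^{j/2}(1+\sigma)^{-j}$ for $1\le j+k\le3$.*

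*(ii) $\sigma|\psi-\psi^0|+\sigma^2|S-S^0|+|T-T^0|\le C/\sigma$ for $\sigma\ge1$.*

*(iii) $|r|(|\psi|+|\psi'|)\le CL_\sigma^{3/2}$.*

*Moreover, $S\to0$ and $T\to\nu$ as $|r|\to\infty$, locally uniformly in $\sigma$.*

*Proof.* For $\sigma\ge1$, write $\log f=-\log\sigma+h(r/\sigma,\sqrt D/\sigma)$, where $h(u,t)=\log Eg_1(u+tZ)$ and $Z\sim N(0,1)$. We have $g_1(u)\asymp(1+|u|)^{-\nu-1}$ and $|g_1^{(j)}(u)|\le C_j(1+|u|)^{-\nu-1-j}$. The ratio $(1+|u+tZ|)/(1+|u|)$ and its inverse are at most $1+|tZ|$. Hence $|\partial_u^j\partial_t^kh|\le C_{jk}(1+|u|)^{-j-k}$ for $j+k\ge1$ and $0\le t\le\sqrt{D_U}$. This gives (i) for $\sigma\ge1$. The mean value theorem in $t$ gives (ii).

For $\sigma\le1$, write
$$
f(r)=\int(2\pi D)^{-1/2}\exp\{-(r-t)^2/2D\}\,g_\sigma(t)\,dt,
$$
and let $e=r-t$ be the sampling error. Since $\sigma^\nu g_1\le g_\sigma\le\sigma^{-1}g_1$, the same ratio bound gives $E[\exp(e^2/4D)\mid r]\le C\sigma^{-\nu-1}$. Therefore $E[|e|^j\mid r]\le C_jL_\sigma^{j/2}$. The derivatives in (i) are polynomials in joint conditional moments of $e$ and the bounded functions $(\sigma\partial_\sigma)^l\log g_\sigma(t)$, $l\ge1$. Their total degree in $e$ is at most $j$. This proves (i).

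Scaling and the heat equation give $T=r\psi-1-D(\psi^2-\psi')$. This identity, its derivative in $r$ and (i) give (iii), and hence $S\to0$. Finally, $T=E[T^0(r-e)\mid r]$, and the conditional laws of $e$ are tight, locally uniformly in $\sigma$. Thus $T\to\nu$. ∎

We next use the representation of the random effect as $N(0,\sigma^2/\chi^2_\nu)$. Put
$$
z=r^2/D,\qquad\kappa=\sigma^2/D,\qquad q=\chi^2_\nu/\kappa,\qquad w=\frac1{1+q},\qquad B=1-w .
$$
Let $\mathsf E$ denote expectation given $r$. Under it, $q$ has density proportional to
$$
q^{\nu/2-1}e^{-\kappa q/2}B^{1/2}e^{-zB/2}.
$$
Define the following functions of $(z,\kappa)$:
$$
W=\mathsf Ew,\qquad P=1-W,\qquad v=zP,\qquad N=\kappa\,\mathsf Eq,\qquad J=\tfrac12v(1+W)-1,
$$
$$
\rho=\frac{\operatorname{Var}(w)}{PW}\in(0,1),\qquad\eta=\frac\rho P,\qquad a=\frac{\mathsf E[wB]}P=W(1-\rho).
$$
We also use the tilted expectation $\widetilde{\mathsf E}[\,\cdot\,]=\mathsf E[B\,\cdot\,]/P$, for which $\widetilde{\mathsf E}w=a$.

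Differentiating the mixture gives $T=\nu-N$, $D\psi^2=zP^2$ and $Df''/f=z\mathsf EB^2-P$. Integration by parts in $q$ gives, for $j=0,1$,
$$
\mathsf E\big[w^j\{\nu-\kappa q+w(1-zB)-2jB\}\big]=0 .
$$
Since $qw=B$ and $S=2f''/f-\psi^2$, it follows that
$$
T=\nu-N=va-W,\qquad\sigma^2S=2\kappa(J-T), \tag{S1}
$$
$$
\kappa P=(\nu-2)W+3\,\mathsf Ew^2-v\,\widetilde{\mathsf E}w^2,\qquad\text{where }\mathsf Ew^2=W-Pa . \tag{S2}
$$
The Cauchy–Schwarz inequality $P^2\le\mathsf E[B/w]\,\mathsf E[wB]$ gives
$$
\kappa P\le Na . \tag{S3}
$$
Let a dot denote $\partial/\partial z$. The derivative of $\mathsf E[h(q)]$ is $\operatorname{Cov}(h,w)/2$. Using (S3) for the last inequality, we get
$$
2\dot W=PW\rho,\qquad2\dot J=P(1+W)-vW^2\rho,\qquad2\dot T=NW-\kappa P\ge NW\rho . \tag{S4}
$$
Likewise $2\dot a=\widetilde{\operatorname{Var}}(w)$. So $W$, $a$ and $T$ increase strictly in $z$. By (S2) at $z=0$,
$$
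T\ge-W|_{z=0}\ge-\frac{\kappa}{\kappa+\nu-2}. \tag{S5}
$$
Since $w/\kappa=1/(\kappa+\chi_\nu^2)$, dominated convergence gives, for fixed $z$ as $\kappa\to0$,
$$
a/\kappa\to1/(\nu-2),\qquad T/\kappa\to(z-1)/(\nu-2). \tag{S6}
$$

### S1.2 Proof of Proposition 1

By (S5), $\partial_\sigma\log\mathcal L\ge-Cm\sigma$. Hence $\mathcal L(\beta,\sigma)\le C\mathcal L(\beta,\sigma')$ for $\sigma\le\sigma'\le2/m$. The posterior density of $\sigma$ is therefore at most $Cm^2\sigma$ on $(0,1/m]$. For every $y$, this and Lemma S1 give
$$
V\le C\langle L_\sigma\rangle\le C\log m,\qquad\langle L_\sigma1\{\sigma<m^{-2}\}\rangle\le C/m . \tag{S7}
$$
So $\langle\psi_i\rangle$ is bounded in $y$, as is its derivative
$$
\partial\langle\psi_i\rangle/\partial y_i=\langle\psi_i'\rangle-\big(\langle\psi_i^2\rangle-\langle\psi_i\rangle^2\big). \tag{S8}
$$
By Stein's identity, the risk difference is $\sum_iE_\theta[\langle\psi_i\rangle^2-2\,\partial\langle\psi_i\rangle/\partial y_i]$. Substituting (S8) proves the proposition. ∎

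### S1.3 Proof of Proposition 2

We first bound the conditional variance of the shrinkage factor.

**Lemma S2.** *If $v(1+a)\le\nu+W$, then $\eta<2/(\nu+1)$.*

*Proof.* By (S1), the hypothesis says that $v\le N$. Let $h=1/\widetilde{\mathsf E}[1/w]=\kappa P/N$. Equations (S2) and (S1) give
$$
Nh+v\,\widetilde{\mathsf E}w^2=(\nu+1)W-3Pa,\qquad Na+va^2=(\nu+W)a .
$$
Subtracting,
$$
v\,\widetilde{\operatorname{Var}}(w)-N(a-h)=W\{(\nu+1)\rho-2P(1-\rho)\}.
$$
Since $w\le1$, we have $\widetilde{\operatorname{Var}}(w)\le\widetilde{\mathsf E}[(w-h)^2/w]=a-h$. The left side of the display is thus nonpositive, and $(\nu+1)\rho<2P$. ∎

We have $J=-1$ at $z=0$. By (S1) and Lemma S1, $J\to\nu$ as $z\to\infty$. Let $z_0$ be the first zero of $J$, and let $\mu_0$ be the value of $W$ at $z_0$.

**Lemma S3.** *The function $F_\mu=T-\mu J$ is positive for all $z\ge0$ in each of the following cases:*

*(a) $\mu=\mu_0$.*

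*(b) $\nu\ge5$ and $\mu=\kappa/(\kappa+\nu-2)$.*

*(c) $\mu=\gamma\kappa$, where $1/(\nu-2)<\gamma<\min\{1,2/(\nu-2)\}$ and $\kappa$ is small enough, depending on $\gamma$.*

*Proof.* At $z_0$ we have $v\le2$. Also $\widetilde{\mathsf E}w^2\le\mathsf Ew^2$, because $B$ decreases in $w$. So (S2) gives $\kappa(1-\mu_0)\ge(\nu-2)\mu_0+\mu_0^2$. In all three cases, therefore,
$$
\mu_0\le\mu<1,\qquad\kappa\ge\frac{\mu(1+\mu)}{1-\mu}. \tag{S9}
$$
By (S1),
$$
F_\mu=vWP(\tfrac12-\eta)+(W-\mu)J . \tag{S10}
$$
On $[0,z_0]$ we have $J\le0$, $W\le\mu$ and $v(1+a)\le2$. Lemma S2 gives $\eta<1/2$ there. Both terms of (S10) are then nonnegative. The first is positive for $z>0$, and the second is positive at $z=0$. So $F_\mu>0$ on $[0,z_0]$. In particular $T>0$ at $z_0$, and hence for all $z\ge z_0$.

Suppose that $F_\mu$ has a zero, and work at the first one. There $z>z_0$, $J=T/\mu>0$ and $\dot F_\mu\le0$. Put $Q=NW/\mu+vW^2$. By (S4),
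$$
2\dot F_\mu\ge\mu P\{\eta Q-(1+W)\}.
$$
We obtain a contradiction by showing that $\eta Q>1+W$. The relation $N=\nu-\mu J$ and (S3) give, respectively,
$$
Q=\frac{\nu W}\mu+W-\frac{vWP}2,\qquad Q\ge\frac{\kappa P}{\mu(1-\rho)}+vW^2 . \tag{S11}
$$

*Case 1: $W\ge\mu$.* Then $\eta\ge1/2$ by (S10). If $vW\le2$, the first formula in (S11) gives $Q\ge\nu+W-P>2(1+W)$, as required.

If $vW>2$, then $J>v/2$, and (S10) gives $W-\mu\le(2\eta-1)P$. Thus $1-\mu\le2\eta P$ and $1+\mu\ge2(1-\rho)$. By (S9) and the second formula in (S11),
$$
\eta Q\ge\frac{\eta P(1+\mu)}{(1-\mu)(1-\rho)}+\eta vW^2>1+W .
$$

*Case 2: $W<\mu$.* This is impossible in (a), because $W$ increases. In (c), monotonicity of $a$ and (S6) give $a\ge\mu(1+\mu)/2$ for all $z$ when $\kappa$ is small. Then
$$
F_\mu=v\{a-\mu(1+W)/2\}+\mu-W>0,
$$
so this case is impossible in (c) as well.

It remains to treat (b). Put $t=P/(1-\mu)>1$, so that $\kappa P-(\nu-2)W=(\nu-2)(t-1)$. Equations (S10) and (S2) give
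$$
vW(\tfrac12-\eta)=(1-1/t)J,\qquad3(t-1)\le3(W-Pa)-va^2 . \tag{S12}
$$
In particular $\eta<1/2$.

We claim that $\eta>1/3$. Otherwise $a\ge W(2+W)/3$, and so $3(t-1)\le WY$, where
$$
Y=1+W+W^2-vW(2+W)^2/9 .
$$
Hence $Y>0$, and the first relation in (S12) gives $v/6\le JY/(3+WY)$. This rearranges to
$$
1\le(1+2W/3-2/v)\,Y .
$$
For $\alpha_j>\alpha_j'>0$ one has $\sqrt{(\alpha_1-\alpha_1')(\alpha_2-\alpha_2')}\le\sqrt{\alpha_1\alpha_2}-\sqrt{\alpha_1'\alpha_2'}$. Applying this to the two factors, and then using $\sqrt{2W}>W$, gives
$$
\Big(1+\frac{2W}3\Big)(1+W+W^2)\ge\Big\{1+\frac{\sqrt{2W}\,(2+W)}3\Big\}^2>1+\frac{2W(2+W)}3+\frac{2W(2+W)^2}9 .
$$
But the last expression minus the first equals $W(5-W-4W^2)/9\ge0$. This contradiction proves the claim.

Since $\eta>1/3\ge2/(\nu+1)$, Lemma S2 gives $v>(5+W)/(1+W)\ge3$. From (S12) and $J<v(1+W)/2$ we get $t\ge1+(1-2\eta)W/(1+W)$. The product of $\eta$ and this lower bound increases in $\eta$ on $[1/3,1/2]$. Hence $3\eta t\ge(3+4W)/\{3(1+W)\}$. Also $\kappa P/\mu\ge3t$ and $1-\rho<(2+W)/3$. Now (S11) gives
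$$
\eta Q-(1+W)>\frac{3+4W}{(1+W)(2+W)}+W^2-1-W=\frac{1-WP(1+3W+W^2)}{(1+W)(2+W)}.
$$
This is positive, since $WP(1+3W+W^2)\le WP+4W^2P\le1/4+16/27<1$. ∎

We now prove Proposition 2. By (S1), $\Lambda T-\sigma^2S$ depends only on $(\Lambda,\kappa,z)$. By Lemma S1 it extends continuously to $z=\infty$, with value $\Lambda\nu$. So for each constant $\Lambda>0$ the set
$$
O_\Lambda=\{\kappa>0:\ \Lambda T-\sigma^2S>0\text{ for all }z\in[0,\infty]\}
$$
is open. For $\Lambda=2\kappa(1-\mu)/\mu$ we have $\Lambda T-\sigma^2S=2\kappa F_\mu/\mu$. Lemma S3(a) therefore shows that these sets cover $(0,\infty)$. Lemma S3(b) shows that $O_{2(\nu-2)}=(0,\infty)$ when $\nu\ge5$.

We also need uniform bounds at the two ends. Let $\Lambda_\infty=(\nu^2+6\nu-3)/(\nu+1)$. By (3) and Lemma S1(ii) with $D=1$,
$$
\sigma^2S\le\Lambda_\infty T-c\qquad\text{for all large }\kappa. \tag{S13}
$$

For small $\kappa$, fix $\gamma$ as in Lemma S3(c). Applying that lemma to two values on either side of $\gamma$ gives $F_{\gamma\kappa}\ge c\kappa|J|$. If $|J|\le1/\{4(\nu-2)\}$, then $z\ge2(1+J)\ge3/2$. In that case monotonicity and (S6) give $T\ge\kappa/\{3(\nu-2)\}$, and so $F_{\gamma\kappa}\ge\kappa/\{12(\nu-2)\}$. Thus $F_{\gamma\kappa}\ge c\kappa$ for all $z$. With $\Lambda_0=2/\gamma$, (S1) and (S5) give
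$$
\sigma^2S=\Lambda_0(T-F_{\gamma\kappa})-2\kappa T\le\Lambda_0T-c\kappa\qquad\text{for all small }\kappa. \tag{S14}
$$

The cover $\{O_\Lambda\}$ thus has members containing each end of $(0,\infty)$. By the Lebesgue number lemma in $\log\kappa$, there is $\varrho_\nu>1$ such that every compact interval with endpoint ratio below $\varrho_\nu$ lies in a single $O_\Lambda$. For $\nu\ge5$ we may take $\varrho_\nu=\infty$.

If $D_U/D_L<\varrho_\nu$, each $\sigma$ has a neighbourhood on which one constant $\Lambda$ works for all $D\in[D_L,D_U]$. The inequality is linear in $\Lambda$, so a partition of unity gives a smooth function $\Lambda(\sigma)$ that works for all $\sigma$. We take it equal to $\Lambda_0$ near $0$ and to $\Lambda_\infty$ near $\infty$. The margin $c\,\omega$ comes from (S13) and (S14) at the ends, and from compactness in between. ∎

## S2 Proofs for Section 3

### S2.1 Auxiliary results

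In this subsection Conditions 1–3 hold and $m$ is large. We measure the size of the score by
$$
G=\sigma\|\overline{x\psi}\|+|\bar T|,
$$
and define $G^0$ in the same way from $\psi^0$ and $T^0$. By Lemma S1, $|G-G^0|\le C/\sigma$ for $\sigma\ge1$.

**Lemma S4.** *For every $y$,*
$$
\langle\bar S\rangle\le-c\langle\omega\rangle,\qquad\langle G^2\rangle\le C/m,\qquad\langle\omega G^2\rangle\le C\langle\omega\rangle/m .
$$

*Proof.* Proposition 2 gives $m(\bar S+c\omega)\,\sigma\mathcal L\le\Lambda\,\partial_\sigma\mathcal L$. Integrate over $\beta$ and over $\sigma\ge\epsilon$, integrate the right side by parts, and let $\epsilon\to0$. The boundary term at $\epsilon$ is nonpositive, and the one at infinity vanishes by (2). Thus
$$
m\langle\bar S+c\omega\rangle\le-\langle\sigma^{-1}\partial_\sigma\Lambda\rangle\le C\langle\omega\rangle,
$$
which proves the first bound. For $\chi\in\{1,\omega\}$, integration by parts in $\sigma$ and in $\beta$ gives
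$$
m\langle\chi\bar T^2\rangle=-\langle\sigma\partial_\sigma(\chi\bar T)+2\chi\bar T\rangle,\qquad m\big\langle\chi\sigma^2\|\overline{x\psi}\|^2\big\rangle=\big\langle\chi\sigma^2\,\overline{\|x\|^2\psi'}\big\rangle .
$$
By Lemma S1(i), both right sides are at most $C\langle\chi\rangle$. ∎

The next lemma shows that any two approximate solutions of the likelihood equations give nearly the same shrinkage. Subscripts $1$ and $2$ now refer to two parameter values $(\beta_1,\sigma_1)$ and $(\beta_2,\sigma_2)$. For $t>0$, let $U_t(y)=\inf_\beta\bar b(\beta,t)$.

**Lemma S5.** *(i) For every $y$ and any two parameter values,*
$$
\overline{(\psi_1^0-\psi_2^0)^2}\le C(\sigma_1^{-2}+\sigma_2^{-2})(G_1^0+G_2^0).
$$

*(ii) If $U_t(y)<b_*-\epsilon$ and $m\ge m_\epsilon$, then $\langle\omega\rangle\ge c_\epsilon/(1+t^2)$.*

*Proof.* For a single area, put $\varphi_j=r_j/(\sigma_j^2+r_j^2)$ and $d=r_1-r_2=x^\top(\beta_2-\beta_1)$. Expanding both sides, with $\sigma_j^2\varphi_j=r_j(1-b_j)$, verifies the identity
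$$
\begin{aligned}
&(\sigma_1^2+r_1^2)(\sigma_2^2+r_2^2)(\varphi_1-\varphi_2)^2+d^2(1-b_1-b_2)\\
&\qquad=2d(\sigma_1^2\varphi_1-\sigma_2^2\varphi_2)+(\sigma_2^2-\sigma_1^2)(b_1-b_2).
\end{aligned} \tag{S15}
$$

Let $\epsilon_0=\delta_0/(4K^2)$ and $m\ge1/\epsilon_0$, and suppose that $\bar b_1,\bar b_2\le b_*+\epsilon_0$. Since $0\le b\le1$, the average $\overline{d^2b_j}$ is largest when the mass of $b_j$ is placed on the largest values of $d^2$. Conditions 2 and 3 therefore give
$$
\overline{d^2b_j}\le\{\tfrac12-\delta_0+K^2(\epsilon_0+1/m)\}\|\beta_2-\beta_1\|^2 .
$$
Hence $\overline{d^2(1-b_1-b_2)}\ge\delta_0\|\beta_2-\beta_1\|^2$. Average (S15) over the areas and complete the square in $\beta_2-\beta_1$. With $a_j=\sigma_j\overline{x\varphi_j}$, this gives
$$
\sigma_1^2\sigma_2^2\,\overline{(\varphi_1-\varphi_2)^2}\le\delta_0^{-1}\|\sigma_1a_1-\sigma_2a_2\|^2+(\sigma_2^2-\sigma_1^2)(\bar b_1-\bar b_2). \tag{S16}
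$$
Note that $\|a_j\|\le\min(K,G_j^0)$ and $|\bar b_j-b_*|\le G_j^0$. If $G_1^0+G_2^0\le\epsilon_0$, then (i) follows from (S16). Otherwise it follows from $|\varphi_j|\le1/\sigma_j$.

For (ii), take $\sigma_1=t$ and choose $\beta_1$ with $\bar b_1<b_*-\epsilon$. If $\sigma_2>t$ and $G_2^0\le\epsilon_0$, then (S16) gives
$$
(1-t^2/\sigma_2^2)(\epsilon-G_2^0)\le\delta_0^{-1}(Kt/\sigma_2+G_2^0)^2 .
$$
So $G^0$, and hence $G$, is bounded below by a positive constant depending on $\epsilon$ throughout a region $\sigma\ge C_\epsilon(1+t)$. By Lemma S4 and Markov's inequality, this region has posterior probability at most $1/2$ for $m\ge m_\epsilon$. This proves (ii). ∎

The risk gain becomes arbitrarily small as $\theta$ spreads out, so we need to bound $V$ relative to it.

**Lemma S6.** *As $m\to\infty$, $\sup_\theta E_\theta V/E_\theta\langle\omega\rangle\to0$, uniformly over designs and variances satisfying the conditions.*

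*Proof. Step 1: $\sup_\theta E_\theta V\to0$.* Let $e_i=y_i-\theta_i$ and
$$
\Xi(\beta,\sigma)=m^{-1}\sum_i(\psi_i'-e_i\psi_i/D_i).
$$
Stein's identity and (S8) give $E_\theta V=E_\theta\langle\Xi\rangle$. Each summand is at most $CL_\sigma(1+\sigma)^{-1}(1+|e_i|)$ in absolute value. By (S7), the region $\sigma\notin[m^{-2},m]$ and the event $\max_i|e_i|>\log m$ contribute $o(1)$.

Partition $\mathbb R^p$ according to the signs of the affine functions $\theta_i-x_i^\top\beta-j/m$, for $i\le m$ and integers $|j|\le m^2$. There are $O(m^{3p})$ cells. Within a cell, each $\theta_i-x_i^\top\beta$ either varies by at most $1/m$ or exceeds $m$ in absolute value. Also divide the remaining range of $\log\sigma$ into intervals of length at most $1/m$. When $\max_i|e_i|\le\log m$, Lemma S1(i) and (iii) show that $\Xi$ varies by at most $C(\log m)^3/m$ on each product cell.

At a fixed point of each cell, $\Xi$ is an average of independent variables, which have mean zero by Stein's identity. It is sub-Gaussian with scale $Cm^{-1/2}\log m$. The expected maximum over the polynomially many cells is $O(m^{-1/2}\log^{3/2}m)$. This completes Step 1.

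*Step 2: excluding small scales.* Fix $s\ge1$. We show that there are $\epsilon\in(0,b_*/6)$ and $t>0$, depending on $s$, such that
$$
U_t(y)\ge b_*-2\epsilon\quad\Longrightarrow\quad\langle L_\sigma1\{\sigma\le s\}\rangle\le C_se^{-c_sm}\langle\omega\rangle . \tag{S17}
$$
Put $h=t\sqrt\epsilon$. If $U_t(y)\ge b_*-2\epsilon$, then for every $\beta$ a fraction at least $b_*-3\epsilon\ge b_*/2$ of the areas have $|r_i|>h$.

Choose $h_0$ so that the expression in braces below is positive. By (S5), (S6) and monotonicity of $T$, there is $\sigma_0\le1$ such that, for $h\ge h_0$ and $\sigma\le\sigma_0$,
$$
\bar T\ge\frac{\sigma^2}{\nu-2}\Big\{\frac{b_*(h_0^2/D_U-2)}{2D_U}-\frac1{D_L}\Big\}>0 .
$$
For $\sigma\in[\sigma_0,3s]$, (S5) gives $T\ge-1+d_s$ for some $d_s>0$. On the same range, Lemma S1 gives $T\ge\nu-\epsilon$ for $|r|>h$ once $h$ is large. Then
$$
\bar T\ge(b_*-3\epsilon)(\nu-\epsilon)-(1-b_*+3\epsilon)(1-d_s).
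$$
The right side tends to $d_s(1-b_*)>0$ as $\epsilon\to0$. Choose $\epsilon$ to make it positive, and then choose $h$, which determines $t$.

For every $\beta$, the likelihood now increases in $\sigma$ on $(0,3s]$, and $\mathcal L(\beta,2s)\ge e^{c_sm}\mathcal L(\beta,s)$. Comparing the integrals over $(0,s]$ and $[2s,3s]$ proves (S17).

*Step 3: a pointwise bound.* Let $\mathcal B=\{U_t<b_*-2\epsilon\}$. The quantity $2V$ is the expectation of $\overline{(\psi_1-\psi_2)^2}$ over two independent posterior draws. If $\sigma_1,\sigma_2>s$, Lemmas S1(ii) and S5(i) bound this average by
$$
C(\omega_1+\omega_2)(G_1+G_2+1/s).
$$
Otherwise it is at most $CL_{\min(\sigma_1,\sigma_2)}$. Lemma S4, the Cauchy–Schwarz inequality and (S17) give
$$
V\le\big(C/s+Cm^{-1/2}+C_se^{-c_sm}\big)\langle\omega\rangle\qquad\text{for }y\notin\mathcal B, \tag{S18}
$$
where $C$ does not depend on $s$.

*Step 4: combining the bounds.* Let $\mathcal B'=\{U_t<b_*-\epsilon\}$. By Lemma S5(ii), $E_\theta\langle\omega\rangle\ge c_sP_\theta(\mathcal B')$. If $P_\theta(\mathcal B')\ge1/2$, Step 1 shows that the ratio in the lemma is $o(1)$.

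Suppose instead that $P_\theta(\mathcal B')<1/2$. Since $|U_t(y)-U_t(y')|\le\|y-y'\|/(t\sqrt m)$, the set $\mathcal B'$ contains the $\epsilon t\sqrt m$-neighbourhood of $\mathcal B$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that enlarging a set by distance $u$ increases $\Phi^{-1}$ of its standard Gaussian measure by at least $u$. Also, $\Phi(x-u)\le e^{-u^2/2}\Phi(x)$ for $x\le0\le u$. Taking $u=\epsilon t\sqrt{m/D_U}$ gives
$$
P_\theta(\mathcal B)\le e^{-c_sm}P_\theta(\mathcal B').
$$
By (S7), it follows that $E_\theta[V1_{\mathcal B}]\le C_se^{-c_sm}(\log m)\,E_\theta\langle\omega\rangle$.

Together with (S18), this bounds the ratio by $C/s+o(1)$, uniformly in $\theta$. Since $s$ is arbitrary, the lemma follows. ∎

### S2.2 Proofs of Theorems 1 and 2

Proposition 1 and Lemmas S4 and S6 show that, for $m\ge m_0$ and every $\theta$,
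$$
R(\theta,\hat\theta)-R(\theta,y)\le-c\,m\,E_\theta\langle\omega\rangle<0 .
$$
This proves Theorem 1.

Under the hypothesis of Theorem 2,
$$
U_t(y)\le b_*-\epsilon+2\big(s^2+\overline{e^2}\big)/t^2 .
$$
The event $\overline{e^2}\le2D_U$ has probability at least $1/2$. On this event $U_t<b_*-\epsilon/2$ for $t=C_\epsilon(1+s)$. Lemma S5(ii) then gives $E_\theta\langle\omega\rangle\ge c_\epsilon/(1+s^2)$, which proves Theorem 2. ∎

### S2.3 Proofs of Theorems 3 and 4

We first reduce the problem to $D=0$. For $\zeta\in\mathbb R^m$, let
$$
\bar\ell(\beta,\sigma)=m^{-1}\sum_i\log g_\sigma(\zeta_i-x_i^\top\beta),\qquad\pi(\zeta)=\int e^{m\bar\ell}\,\sigma\,d\sigma\,d\beta .
$$
Let $\langle\cdot\rangle_0$ be the corresponding posterior expectation. For a positive function $M$, write $\mathcal S[M]=2\Delta M/M-\|\nabla M\|^2/M^2$.

**Lemma S7.** *Assume Condition 2, and consider a sequence of vectors $\zeta$ with uniformly bounded entries. Suppose there are $\alpha>b_*$ and $\delta>0$ such that, for every $\beta$, at least $\alpha m$ areas satisfy $|\zeta_i-x_i^\top\beta|\ge\delta$.*

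*(i) The sets $\{\bar\ell\ge\max\bar\ell-1\}$ lie in a fixed compact subset of $\mathbb R^p\times(0,\infty)$. For each $\epsilon>0$,*
$$
\big\langle(1+\sigma^{-2})\,1\{\bar\ell\le\max\bar\ell-\epsilon\}\big\rangle_0\to0 .
$$

*(ii) For large $m$, $\pi$ is twice continuously differentiable near $\zeta$, and*
$$
m^{-1}\mathcal S[\pi](\zeta)=2\big\langle\overline{g_\sigma''/g_\sigma}\big\rangle_0-\overline{\langle\psi^0\rangle_0^2}\ \ge\ \langle\overline{S^0}\rangle_0 . \tag{S19}
$$
*If $\mathcal S[\pi](\zeta)>0$, then for any positive $D_i$ we have $R(\lambda\zeta,\hat\theta)>R(\lambda\zeta,y)$ for all large $\lambda$.*

*Proof.* Constants here may also depend on $\alpha$, $\delta$ and the bound on $\zeta$. We have
$$
\log g_\sigma(r)=\log c_\nu-\log\sigma-\tfrac{\nu+1}2\log(1+r^2/\sigma^2).
$$
Since $\alpha(\nu+1)>1$, this gives $\bar\ell\le C-c|\log\sigma|$. By Condition 2, a fraction at least $3/(4K^2)$ of the areas have $|x_i^\top\beta|\ge\|\beta\|/2$. Hence also $\bar\ell\le C+C|\log\sigma|-c\log(1+\|\beta\|)$. A convex combination of the two bounds gives
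$$
\bar\ell\le C-c|\log\sigma|-c\log(1+\|\beta\|). \tag{S20}
$$
As $\bar\ell(0,1)\ge-C$, the compactness claim follows.

The functions $\bar\ell$ are uniformly Lipschitz on compact sets, so $\pi(\zeta)\ge c_\epsilon\exp\{m(\max\bar\ell-\epsilon/2)\}$. By (S20), $(1+\sigma^{-2})\sigma e^{k\bar\ell}$ has a bounded integral for some fixed $k$. These two facts prove (i).

The bound (S20) also holds in a neighbourhood of $\zeta$, and $|g_\sigma^{(j)}|\le C_j\sigma^{-j}g_\sigma$. For large $m$ we may therefore differentiate twice under the integral. This gives the equality in (S19), and Jensen's inequality gives the rest.

Now fix such an $m$, and let $M=\pi*N(0,\operatorname{diag}D_i)$. Then $\hat\theta_i=y_i+D_i\,\partial_i\log M$, which is nondecreasing in $y_i$. If the risk is infinite there is nothing to prove. Otherwise, Stein's identity shows that the risk difference equals $E_\theta\mathcal S[M](y)$. Monotonicity also gives $\mathcal S[M]\ge-2\sum_iD_i^{-1}$.

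Because $\pi$ is homogeneous,
$$
\lambda^2\mathcal S[M](\lambda u)=\mathcal S[M_\lambda](u),\qquad M_\lambda=\pi*N(0,\lambda^{-2}\operatorname{diag}D_i).
$$
The function $\pi$ is $C^2$ near $\zeta$ and is integrable against Gaussian densities by (2). Hence $M_\lambda\to\pi$ in $C^2$ near $\zeta$. It follows that $\lambda^2\mathcal S[M](y)\to\mathcal S[\pi](\zeta)>0$, uniformly on $\|y-\lambda\zeta\|\le\sqrt\lambda$. At $\theta=\lambda\zeta$, the complement of this ball has probability $o(\lambda^{-2})$. The risk difference is therefore positive for large $\lambda$. ∎

**Proof of Theorem 3.** Take any sequence of designs satisfying Condition 2. Draw the $\zeta_i$ independently from the uniform law on $[-1-\epsilon,-1]\cup[1,1+\epsilon]$. The sets $\{(x,u):|u-x^\top\beta|<\delta\}$ form a Vapnik–Chervonenkis class. So for small $\delta$, the hypothesis of Lemma S7 holds with $\alpha=3/4$, with probability tending to one.

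The function $\ell(\mu,\sigma)=E\log g_\sigma(\zeta_1-\mu)$ tends to $-\infty$ outside compact subsets of $\mathbb R\times(0,\infty)$, so it has a maximizer. At any stationary point, $E\varphi=0$ and $Eb=b_*\le1/2$. Taking expectations in (S15) for two stationary points gives $\varphi_1=\varphi_2$ almost surely. These are rational functions of $\zeta_1$, so the two points coincide. By symmetry, the unique maximizer has the form $(0,\sigma_*)$.

On compact sets, $\bar\ell-m^{-1}\sum_i\ell(x_i^\top\beta,\sigma)\to0$ uniformly in probability. A fixed fraction of the areas have $|x_i^\top\beta|\ge\|\beta\|/2$, so the deterministic average has a well separated maximum at $(0,\sigma_*)$. Lemma S7(i) and (3) now give
$$
\langle\overline{S^0}\rangle_0\ \to\ \frac{\nu(3-\nu)-(\nu+5)E(T^0)^2}{(\nu+1)\sigma_*^2}
$$
in probability, where $T^0$ is evaluated at $r=\zeta_1$ and $\sigma=\sigma_*$. This variable has mean zero and range $O(\epsilon)$. The limit is therefore positive for small $\epsilon$. For each large $m$, choose a realization that satisfies the hypothesis of Lemma S7 and has $\langle\overline{S^0}\rangle_0>0$. Part (ii) of that lemma completes the proof. ∎

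**Proof of Theorem 4.** Let $\epsilon=1/k$ for a large integer $k$, let $H>1$, and let $m$ run through the multiples of $2k$. Divide the areas into two groups:

- $(1-\epsilon)m$ areas have $x_i=1$ and $\zeta_i=\pm\epsilon$;
- $\epsilon m$ areas have $x_i=H$ and $\zeta_i=\pm H$.

Each sign is used equally often within each group. Condition 2 holds after rescaling $x$, and Lemma S7 applies with $\alpha=1/2$.

The function $\bar\ell$ does not depend on $m$ and is even in $\beta$. Let $\ell_1$ be the average log-likelihood of the first group. Up to an additive constant,
$$
\bar\ell=\{(1-\epsilon)\ell_1+\epsilon\nu\log\sigma\}-\frac{\epsilon(\nu+1)}4\sum_\pm\log\{\sigma^2/H^2+(1\pm\beta)^2\}.
$$
The first term does not involve $H$. It is bounded above when $\epsilon\nu\le1-\epsilon$, because $\ell_1\le C_\epsilon-\max(0,\log\sigma)$. The second term, with its sign, is bounded above uniformly in $H$ on $\big||\beta|-1\big|\ge\epsilon$. At $(\beta,\sigma)=(1,1)$ it tends to $+\infty$ as $H\to\infty$. We may therefore fix $H$ so that all maximizers satisfy $\big||\beta|-1\big|<\epsilon$.

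At a maximizer, $\bar b=b_*$, and the residuals in the first group equal $-\operatorname{sign}\beta+O(\epsilon)$. Here and below, the $O(\epsilon)$ constants depend only on $\nu$. Hence $\sigma^2=\nu+O(\epsilon)$, and in the first group
$$
g_\sigma''/g_\sigma=\frac2{\nu+1}+O(\epsilon),\qquad\psi^0=-\operatorname{sign}\beta+O(\epsilon).
$$
By Lemma S7(i), the posterior concentrates near the maximizers. It is symmetric in $\beta$, so $\langle\psi_i^0\rangle_0=O(\epsilon)+o(1)$ in the first group. The second group contributes $O(\epsilon)$ to (S19). Therefore
$$
m^{-1}\mathcal S[\pi](\zeta)=\frac4{\nu+1}+O(\epsilon)+o(1).
$$
This is positive when $k$, and then $m$, is large. Lemma S7(ii) completes the proof. ∎
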